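\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ve}{\mathbf e}
\newcommand{\vp}{\mathbf p}
\newcommand{\vpi}{\boldsymbol\pi}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sign}

\title{On the exact rate of convergence for Markovian multiserver queues with a constant retrial rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small
{\bf Abstract.} We find the exact rate of convergence for the $M/M/c/K$ retrial queue with a constant retrial rate, for all finite $c$ and $K$ and all loads. In the stable case the $l_1$ distance to the stationary distribution is asymptotic to a positive multiple of $t^{-\kappa}e^{-\gamma t}$, for the empty initial state and all but at most $K+1$ others. One scalar equation determines $\gamma$ and $\kappa\in\{0,1/2,3/2\}$, and all three values of $\kappa$ occur. The transition probabilities have order $t^{-1/2}$ at critical load and $t^{-3/2}e^{-\gamma_*t}$ in overload. For noncritical loads we also give explicit bounds with the exact exponents, valid for all $t$.

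\smallskip
{\bf Key words}: multiserver retrial queue; constant retrial rate; null ergodicity; exponential ergodicity; exact asymptotics
}

\section{Introduction}

This note is about the following retrial system. Customers arrive in a Poisson stream of rate $\lambda>0$ at a station with $K\ge1$ places. When $i$ places are occupied, services are completed at rate $\mu_i$, where
$$0=\mu_0<\mu_1\le\mu_2\le\dots\le\mu_K .$$
The choice $\mu_i=\mu\min(i,c)$ gives the $M/M/c/K$ station. A customer who finds the station full goes to an unlimited orbit. A nonempty orbit makes attempts at rate $\theta>0$, whatever its size. An attempt moves one customer to the station if a place is free.

The constant retrial rate goes back to Fayolle's model of a telephone exchange \cite{F}, and it has also been used for Internet traffic \cite{AY}. The multiserver system was analysed in \cite{AGN}, and the stability criterion for the $M/M/c/K$ station is given in \cite{AM}. Zeifman, Satin, Morozov, Nekrasova and Gorshenin \cite{Z} obtained exponential upper bounds on the rate of convergence for $K=1$, in the stable and in the overloaded case. Upper bounds for two servers were obtained in \cite{S}. We know of no matching lower bounds for these systems, and of no exact rate for general $c$ and $K$.

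We determine the exact exponent and the power of $t$ for every $K$. For $K=1$ this improves the order of both bounds of \cite{Z} by a factor $t^{-3/2}$, even when their free parameters are chosen optimally. It also covers the critical load, which is not treated there. With several servers, the behaviour at an empty orbit can change both the exponent and the power.

Several ideas are borrowed. Passing to differences along a line is the method of \cite{Z}; see also the intertwinings in \cite{CJ} and the monotone couplings in \cite{LMT}. We take differences along a spanning tree of the state space, in the spirit of path coupling \cite{BD}. Our tree turns the problem exactly into one about a killed copy of the same queue. The matrices $R$, $G$ and the factorization below are standard \cite{LR}. The decay of absorbed quasi-birth-and-death processes was studied in \cite{Ki,B}, and the analysis of a square-root singularity follows the pattern of \cite[Ch.~VII]{FS}. An isolated eigenvalue is known to govern convergence, for some parameters, in the ordinary $M/M/c$ queue \cite{vD,GG} and in random walks on a half-line \cite{HL}.

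Section 2 fixes the notation and Section 3 proves an asymptotic lemma. Sections 4 and 5 apply it to the null ergodic and the stable case. Each statement is placed after the argument that proves it.

\section{Description of the model}

Let $X(t)=(N(t),\nu(t))$, where $N(t)\ge0$ is the orbit size (the level) and $\nu(t)\in\{0,\dots,K\}$ is the number of customers at the station. Distributions are row vectors, functions are column vectors, and inequalities and moduli are taken entrywise. The distribution of $X(t)$ is $\vp(t)=\vp(0)e^{tQ}$, where
$$
Q=\begin{pmatrix}B_0&A_+&&\\ A_-&A_0&A_+&\\ &A_-&A_0&\ddots\\ &&\ddots&\ddots\end{pmatrix}.
$$
The blocks are indexed by $0,\dots,K$. Row $i$ of the tridiagonal matrix $B_0$ has entries $\mu_i,\ -(\lambda+\mu_i),\ \lambda$ in columns $i-1,\ i,\ i+1$, whenever these columns exist. The matrix $A_-$ has $\theta$ in the positions $(i,i+1)$ and zeros elsewhere. With $\ve$ the unit column of index $K$,
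$$A_+=\lambda\ve\ve^T,\qquad A_0=B_0-\theta(I-\ve\ve^T).$$

For $z>0$ put
$$A(z)=zA_++A_0+z^{-1}A_- .$$
The matrix $A(1)$ generates a loss system with arrival rate $\lambda+\theta$. Its stationary distribution $\eta$ has $\eta_i$ proportional to $(\lambda+\theta)^i/(\mu_1\cdots\mu_i)$. Define the load
$$\rho=(\lambda+\theta)\eta_K/\theta .$$
Then $\rho<1$ is the stability condition of \cite{AM}. For $K=1$ it reads $\lambda(\lambda+\theta)<\mu_1\theta$, as in \cite{Z}.

\section{Auxiliary notions}

We write $\|\cdot\|$ for the $l_1$ norm, and $l(z)$ for the space of rows $\xi$ with finite norm $\sum_{n,i}z^n|\xi(n,i)|$. The part of $\xi$ on level $n$ is $\xi_n$.

\subsection{Perron roots}

Let $W$ be a finite irreducible Metzler matrix, that is, one with nonnegative off-diagonal entries. Its rightmost eigenvalue $\omega(W)$ is real and simple and has positive eigenvectors. It increases strictly with the entries of $W$ and exceeds the rightmost eigenvalue of every proper principal submatrix. For $\re s>\omega(W)$, the matrix $(s-W)^{-1}$ is the Laplace transform of $e^{tW}>0$.

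We use two consequences. First, if $|E|\le F$ and $\re s\ge\sigma>\omega(W+F)$, then $s-W-E$ is invertible and
\begin{equation}\label{dom}
|(s-W-E)^{-1}|\le(\sigma-W-F)^{-1},
\end{equation}
strictly in every entry if $s\ne\sigma$. Indeed, the series $\sum_k[(s-W)^{-1}E]^k(s-W)^{-1}$ is dominated term by term, and strictly so for $k=0$ if $s\ne\sigma$. Second, for a row $a\ge0$ and $\sigma>\omega(W)$,
\begin{equation}\label{rank}
\sgn\big(\sigma-\omega(W+\ve a)\big)=\sgn\big(1-a(\sigma-W)^{-1}\ve\big).
\end{equation}
To see this, put $y=(\sigma-W)^{-1}\ve>0$ and multiply $(\sigma-W-\ve a)y=(1-ay)\ve$ by the positive left eigenvector of $W+\ve a$.

Let $\Lambda(z)=\omega(A(z))$. By Kingman's theorem \cite{K}, the Perron root of a nonnegative matrix whose entries are zero or log-convex in a parameter is log-convex. After adding a constant to the diagonal, this shows that $\Lambda$ is convex in $\log z$. It is analytic. It tends to infinity as $z\to\infty$ (consider the last diagonal entry) and as $z\to0$ (consider the leading $2\times2$ block). So it is strictly convex in $\log z$ and has a unique minimum point $z_*$. Put
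\begin{equation}\label{star}
s_*=-\gamma_*=\min_{z>0}\Lambda(z),\qquad r_*=1/z_*,
\end{equation}
and fix a column $u>0$ with $A(z_*)u=s_*u$. We have $\Lambda(1)=0$ and $\Lambda'(1)=\eta(A_+-A_-)\one=\theta(\rho-1)$. Hence $z_*-1$ has the sign of $1-\rho$, and $\gamma_*>0$ unless $\rho=1$.

\subsection{The levels $n\ge1$}

Put
$$S(s,r)=(s-A_0-rA_-)^{-1},\qquad \Phi(s,r)=\lambda\ve^TS(s,r)\ve .$$
Since $A(1/r)=A_0+rA_-+(\lambda/r)\ve\ve^T$, we have $s_*>\omega(A_0+r_*A_-)$. By (\ref{dom}), $S$ is analytic near the set $\re s\ge s_*$, $|r|\le r_*$. At real points in or near this set with $r>0$, (\ref{rank}) gives
\begin{equation}\label{sign}
\sgn\big(s-\Lambda(1/r)\big)=\sgn\big(r-\Phi(s,r)\big).
\end{equation}
Thus $\Phi(s_*,r)\ge r$ near $r_*$, with equality at $r_*$, and so $\Phi_r(s_*,r_*)=1$.

Let $\re s\ge s_*$ and $s\ne s_*$. Since $\Phi_r=\lambda\ve^TSA_-S\ve$, inequality (\ref{dom}) gives $|\Phi|<r_*$ and $|\Phi_r|<1$ on the disc $|r|\le r_*$. So $\Phi(s,\cdot)$ is a contraction of this disc. Its fixed point $r(s)$ is analytic near every such $s$, by the implicit function theorem. Put $r(s_*)=r_*$ and
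$$v(s)=\lambda\ve^TS(s,r(s)).$$
For real $s\ge s_*$ we have $0<r(s)\le r_*$, and (\ref{sign}) gives a direct description:
\begin{equation}\label{v}
\begin{gathered}
1/r(s)\text{ is the largest root of }\Lambda(z)=s,\\
v(s)A(1/r(s))=s\,v(s),\qquad v_K(s)=r(s),\qquad v(s)>0 .
\end{gathered}
\end{equation}
If $\re s\ge\sigma\ge s_*$, then $\Phi(s,\cdot)$ also preserves the disc $|r|\le r(\sigma)$. Therefore
\begin{equation}\label{mon}
|r(s)|\le r(\sigma),\qquad |v(s)|\le v(\sigma).
\end{equation}

At $(s_*,r_*)$ we have $S>0$, so $\Phi_s<0$ and $\Phi_{rr}>0$. Near this point the equation $\Phi=r$ therefore reads $s-s_*=k^{-2}(r-r_*)^2+\cdots$ with $k>0$. By (\ref{v}), $r(s)\uparrow r_*$ as $s\downarrow s_*$, which selects the branch. Hence $r$ and $v$ are analytic functions of $w=\sqrt{s-s_*}$ near $w=0$, with $r=r_*-kw+O(w^2)$ and
\begin{equation}\label{sqrt}
v(s)=v(s_*)-w\hat v+O(w^2),\qquad \hat v=k\lambda\ve^T(SA_-S)(s_*,r_*)>0 .
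\end{equation}

Now define the following functions of $s$:
$$R=\ve v,\qquad U=A_0+RA_-,\qquad V=(s-U)^{-1},\qquad G=VA_- .$$
From $v\ve=r$ we get $v(s-U)=\lambda\ve^T$. For real $s\ge s_*$, multiplying by the positive right eigenvector of $U$ shows that $s>\omega(U)$. By (\ref{dom}) and (\ref{mon}), $V$ exists for $\re s\ge s_*$, and $|G(s)|\le G(\sigma)$ for $\re s\ge\sigma\ge s_*$. Moreover $R=A_+V$ and $RA_-=A_+G$. Expanding the product gives
\begin{equation}\label{fact}
s-A(z)=(I-zR)(s-U)(I-z^{-1}G).
\end{equation}
The spectral radius of $R(s)$ is $|r(s)|$. Take real $s>s_*$ and $z=z_*$, and apply (\ref{fact}) to $u$. Since $z_*r(s)<1$,
$$(I-G/z_*)u=(s-s_*)V(I-z_*R)^{-1}u\ge0 .$$
With continuity at $s_*$, this gives
\begin{equation}\label{Gu}
G(s)u\le z_*u,\qquad s\ge s_* .
\end{equation}
So for $\re s\ge s_*$ the spectral radii of $R$ and $G$ are at most $1/z_*$ and $z_*$ respectively.

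\subsection{The boundary level}

Let $B$ be an irreducible Metzler matrix indexed by $0,\dots,K$ or by $1,\dots,K$. Let $M$ be the matrix $Q$ with $B_0$ replaced by $B$. In the second case the state $(0,0)$ is deleted. Row $0$ of $A_+$ and $R$ and column $0$ of $A_-$ and $G$ vanish, and we drop them where the dimensions require it. The matrix $M$ is irreducible and bounded on every $l(z)$.

The function
\begin{equation}\label{Delta}
\Delta(s)=\omega\big(B+\ve v(s)A_-\big)-s,\qquad s\ge s_*,
\end{equation}
is continuous and, by (\ref{mon}), decreases strictly to $-\infty$. Define
\begin{equation}\label{cases}
(\sigma,\kappa)=\begin{cases}
(\text{the zero of }\Delta,\ 0)&\text{if }\Delta(s_*)>0,\\
(s_*,\ 1/2)&\text{if }\Delta(s_*)=0,\\
(s_*,\ 3/2)&\text{if }\Delta(s_*)<0.
\end{cases}
\end{equation}
In all cases $\Delta(\sigma)\le0$, so $\sigma>\omega(B)$. Put
$$\Psi(s)=v(s)A_-(s-B)^{-1}\ve .$$
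By (\ref{rank}), $\Psi(\sigma)=1$ in the first two cases and $\Psi(\sigma)<1$ in the third. By (\ref{dom}) and (\ref{mon}), $|\Psi(s)|<1$ for $\re s\ge\sigma$, $s\ne\sigma$. At these points there exists
\begin{equation}\label{Gamma}
\Gamma=(s-B-RA_-)^{-1}=(s-B)^{-1}+\frac{(s-B)^{-1}\ve\,vA_-(s-B)^{-1}}{1-\Psi}.
\end{equation}

Fix $0<z_0<z_*<z_1$ and $\xi\in l(z_1)$. Define $y=y(s)$ by
$$\zeta_n=\sum_{m\ge n}\xi_mG^{m-n},\qquad y_0=\zeta_0\Gamma,\qquad y_n=y_{n-1}R+\zeta_nV\quad(n\ge1).$$
Then $y(s-M)=\xi$. Indeed, $y_{n+1}A_-=y_nRA_-+\zeta_{n+1}G$, so level $n$ of $y(s-M)$ equals $\zeta_n-\zeta_{n+1}G=\xi_n$ for every $n\ge0$.

Near each point of the half-plane $\re s\ge\sigma$ (in the variable $w$ at $s_*$), the spectral radii of $G$ and $R$ stay below $z_1$ and $1/z_0$ by a fixed margin. So the series defining $y$ converge locally uniformly in $l(z_0)$. Thus $y$ is an analytic $l(z_0)$-valued function near every point of this half-plane except $\sigma$. For large $|s|$ it equals $\xi(s-M)^{-1}$.

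Consider the point $\sigma$. If $\kappa=0$, then $\Psi$ is analytic there. Also $\Psi'(\sigma)<0$, since $v$ is nonincreasing and $(s-B)^{-1}$ has a negative derivative. If $\kappa\ne0$, then (\ref{sqrt}) gives $\Psi(s)=\Psi(\sigma)-k_1w+O(w^2)$ with $k_1>0$. In every case (\ref{Gamma}) yields a convergent expansion
$$y(s)=\sum_{j\ge-2}y^{(j)}(s-\sigma)^{j/2}.$$
Only even $j$ occur if $\kappa=0$, only $j\ge-1$ if $\kappa=1/2$, and only $j\ge0$ if $\kappa=3/2$.

By compactness, for some small $\varepsilon>0$ the function $y$ continues analytically to $\re s>\sigma-2\varepsilon$, cut along the real axis to the left of $\sigma$. Write $\xi e^{tM}$ as the Cauchy integral of $e^{st}\xi(s-M)^{-1}$ over a large circle. Replace the arc in $\re s>\sigma-\varepsilon$ by two segments of the line $\re s=\sigma-\varepsilon$ and a loop around the cut. This gives
$$e^{-\sigma t}\xi e^{tM}=y^{(-2)}+\frac1{2\pi\mathrm i}\int_0^\varepsilon e^{-xt}\big[y(\sigma-x-\mathrm i0)-y(\sigma-x+\mathrm i0)\big]dx+O(e^{-\varepsilon t}).$$
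The bracket vanishes if $\kappa=0$. Otherwise it is $2\mathrm i\,(y^{(-1)}x^{-1/2}-y^{(1)}x^{1/2})+O(x^{3/2})$. Hence, as $t\to\infty$,
\begin{equation}\label{asym}
t^\kappa e^{-\sigma t}\,\xi e^{tM}=L(\xi)+O(1/t)\quad\text{in }l(z_0),
\end{equation}
where $L(\xi)$ is $y^{(-2)}$, $y^{(-1)}/\sqrt\pi$ or $-y^{(1)}/(2\sqrt\pi)$ for $\kappa=0$, $1/2$ or $3/2$.

Next we check that the limit is not degenerate. Let $\xi$ be the unit mass at $x_0=(0,K)$. By (\ref{Gamma}), the coordinate $x_0$ of $y$ is $\ve^T(s-B)^{-1}\ve/(1-\Psi(s))$. The numerator is analytic and positive at $\sigma$. So the expansions of $\Psi$ show that the coordinate $x_0$ of $L(\xi)$ is positive in all three cases. The inequality
$$e^{(t+2)M}(x,x')\ge e^{M}(x,x_0)\,e^{tM}(x_0,x_0)\,e^{M}(x_0,x')$$
and irreducibility then give $L(\xi)>0$ for every nonzero $\xi\ge0$.

Finally, suppose that a function $h$ satisfies
\begin{equation}\label{super}
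0<h(n,i)=O(z_*^n),\qquad Mh\le s_*h,\qquad Mh\ne s_*h .
\end{equation}
Then $\int_0^Te^{-s_*t}e^{tM}(s_*h-Mh)\,dt=h-e^{-s_*T}e^{TM}h\le h$ for all $T$. So $e^{-s_*t}e^{tM}(x,x)$ is integrable on $(0,\infty)$ for some $x$, which excludes $\kappa=0$ and $\kappa=1/2$. We have proved the following.

\begin{lemma}\label{main}
Let $(\sigma,\kappa)$ be given by (\ref{cases}) and let $0<z_0<z_*<z_1$. Then (\ref{asym}) holds for every $\xi\in l(z_1)$. The map $L$ is linear, and all coordinates of $L(\xi)$ are positive if $\xi\ge0$, $\xi\ne0$. If some $h$ satisfies (\ref{super}), then $(\sigma,\kappa)=(s_*,3/2)$.
\end{lemma}

\section{Null ergodicity}

We begin with a computation valid for every $\rho$. Put
$$f(n,i)=z_*^nu_i,\qquad b_i=z_*u_i-u_{i+1}\quad(i<K),\qquad b_K=0 .$$
Level $0$ differs from the other levels only by the absence of retrials, so
\begin{equation}\label{Qf}
Qf=s_*f+q,\qquad q(0,i)=\theta b_i/z_*,\qquad q(n,i)=0\quad(n\ge1).
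\end{equation}
In $A(z_*)u=s_*u$, subtract row $i+1$ from $z_*$ times row $i$. For $0\le i<K$ this gives
\begin{equation}\label{b}
(s_*+\lambda+\theta+\mu_{i+1})b_i-(\lambda+\theta/z_*)b_{i+1}-\mu_ib_{i-1}=(z_*-1)(\mu_{i+1}-\mu_i)u_i .
\end{equation}
The matrix of this system is $s_*-W$, where $W$ is an irreducible Metzler matrix dominated by the leading $K\times K$ block of $A(z_*)$. Hence $\omega(W)<s_*$ and $(s_*-W)^{-1}>0$. Since $\mu_{i+1}\ge\mu_i$ and $\mu_1>\mu_0$,
\begin{equation}\label{bsign}
\sgn b_i=\sgn(z_*-1),\qquad 0\le i<K .
\end{equation}

Now take $M=Q$. If $\rho>1$, then $z_*<1$, and $f$ satisfies (\ref{super}) by (\ref{Qf}) and (\ref{bsign}). So $(\sigma,\kappa)=(-\gamma_*,3/2)$. Moreover $e^{tQ}f\le e^{-\gamma_*t}f$, and $f\ge z_*^n\min_iu_i$ on the levels $0,\dots,n$.

If $\rho=1$, then $z_*=1$, $s_*=0$, and $v(0)=\eta/\eta_K$ by (\ref{v}). Thus $v(0)A_-\one=\theta(1-\eta_K)/\eta_K=\lambda$. As $B_0\one=-\lambda\ve$, the matrix $B_0+\ve v(0)A_-$ has zero row sums. So $\Delta(s_*)=0$ and $(\sigma,\kappa)=(0,1/2)$. Lemma \ref{main} and Markov's inequality now give our first result.

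\begin{theorem}\label{null}
Let $\rho\ge1$, and let $\gamma_*$, $z_*$, $u$ be as in (\ref{star}). Then $X(t)$ is null ergodic, that is, every state probability tends to zero. For all states $x,x'$ there is $c_{xx'}>0$ such that, as $t\to\infty$,
$$
\mathsf P\big(X(t)=x'\mid X(0)=x\big)=\big(c_{xx'}+O(1/t)\big)\times
\begin{cases}t^{-1/2}&\text{if }\rho=1,\\ t^{-3/2}e^{-\gamma_*t}&\text{if }\rho>1.\end{cases}
$$
If $\rho>1$ and $X(0)=(m,j)$, then for all $t\ge0$ and $n\ge0$
$$\mathsf P\big(N(t)\le n\big)\le\frac{u_j}{\min_iu_i}\,z_*^{\,m-n}e^{-\gamma_*t}.$$
\end{theorem}

\section{Exponential ergodicity}

In this section $\rho<1$, so $z_*>1$, $s_*<0$ and $r(0)<r_*<1$. Applying (\ref{fact}) with $s=0$, $z=1$ to $\one$ gives
\begin{equation}\label{G0}
G(0)\one=\one,\qquad R(0)A_-\one=A_+G(0)\one=\lambda\ve .
\end{equation}
Hence $B_0+R(0)A_-$ is an irreducible generator. Let $\vpi_0$ be a positive left null vector of it and put $\vpi_n=\vpi_0R(0)^n$. Then $\vpi Q=0$, because $A_++R(0)U(0)=0$. After normalization $\vpi$ is the stationary distribution. It lies in $l(z)$ for all $z<1/r(0)$, and hence for some $z>z_*$.

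\paragraph{Reduction to a killed queue.}
Give each state $x\ne(0,0)$ a parent $x^-$ by removing one customer, from the orbit if possible:
$$(n,i)^-=(n-1,i)\quad(n\ge1),\qquad (0,i)^-=(0,i-1).$$
This makes the state space a tree with root $(0,0)$. Write $x\preceq x'$ if $x$ lies on the path from the root to $x'$. Define the matrix $J$ by $(J\varphi)(x)=\varphi(x)-\varphi(x^-)$ for $x\ne(0,0)$.

Let $\tilde B$ be the tridiagonal matrix indexed by $1,\dots,K$ whose row $i$ has entries $\mu_{i-1},\ -(\lambda+\mu_i),\ \lambda$. Let $\tilde Q$ be the matrix $M$ with $B=\tilde B$. It describes the original queue, except that in state $(0,i)$ the part $\mu_i-\mu_{i-1}$ of the service rate kills the process. We claim that
\begin{equation}\label{inter}
JQ=\tilde QJ .
\end{equation}
Put $\psi=J\varphi$ and compute $(Q\varphi)(x)-(Q\varphi)(x^-)$.
\begin{itemize}
\item If $x$ has level at least $2$, then $x$ and $x^-$ make parallel jumps at equal rates. A jump $x\to x'$ contributes its rate times $\psi(x')-\psi(x)$.
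\item If $x=(1,i)$, the same holds for arrivals and services. For $i<K$ a retrial moves only $x$. It contributes $\theta[\varphi(0,i+1)-\varphi(1,i)]$, which equals $\theta[\psi(0,i+1)-\psi(1,i)]$ because both states have parent $(0,i)$.
\item If $x=(0,i)$, arrivals contribute $\lambda[\psi(x')-\psi(x)]$, where $x'=(0,i+1)$ for $i<K$ and $x'=(1,K)$ for $i=K$. Services contribute $\mu_{i-1}\psi(0,i-1)-\mu_i\psi(0,i)$.
\end{itemize}
In each case the total is $(\tilde Q\psi)(x)$, which proves (\ref{inter}).

Suppose $\vp(0)$ has a finite mean. For $x\ne(0,0)$ put
$$\xi(x)=\sum_{x'\succeq x}\big(p_{x'}(0)-\pi_{x'}\big).$$
Then $\xi\in l_1$ and $\vp(0)-\vpi=\xi J$. All matrices in (\ref{inter}) are bounded on $l_1$, so
\begin{equation}\label{rep}
\vp(t)-\vpi=\xi e^{t\tilde Q}J .
\end{equation}
The map $\zeta\mapsto\zeta J$ has norm at most $2$ on $l_1$. It is injective, because summing $\zeta J$ over $x'\succeq x$ returns $\zeta(x)$.

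\paragraph{The exponent.}
From now on $\Delta,\Psi,\sigma,\kappa$ refer to $B=\tilde B$, and $\gamma=-\sigma$. By (\ref{G0}), the row sums of $\tilde B+R(0)A_-$ are $\mu_{i-1}-\mu_i\le0$, and the first is negative. So $\Delta(0)<0$ and $\gamma>0$.

Define polynomials $d_i(s)$ by $d_0=0$, $d_1=1$ and
$$\lambda d_{i+1}=(s+\lambda+\mu_i)d_i-\mu_{i-1}d_{i-1},\qquad 1\le i\le K .$$
With $v(s)$ from (\ref{v}), put
\begin{equation}\label{H}
H(s)=\lambda d_{K+1}(s)-\theta\sum_{i=1}^Kv_{i-1}(s)d_i(s),\qquad -\gamma_*\le s\le0 .
\end{equation}
The column $d=(d_1,\dots,d_K)^T$ satisfies $(s-\tilde B)d=\lambda d_{K+1}\ve$. For $s\ge\sigma$ we have $(s-\tilde B)^{-1}>0$. As $d_1=1$, all of $d_1,\dots,d_{K+1}$ are then positive, and $H=\lambda d_{K+1}(1-\Psi)$. Therefore $H>0$ on $(\sigma,0]$. Also $H(\sigma)=0$ if $\kappa\in\{0,1/2\}$, and $H(\sigma)>0$ if $\kappa=3/2$.

\paragraph{A bound for all $t$.}
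Define $h$ level by level as $h_n=G(\sigma)^nd(\sigma)$, $n\ge0$. At $s=\sigma$ we have
$$A_-+(A_0-\sigma)G+A_+G^2=A_--(\sigma-U)G=0,\qquad (\tilde B-\sigma)d+A_+Gd=-H(\sigma)\ve .$$
Hence $\tilde Qh\le\sigma h$. Since $G(\sigma)\ge G(0)$, (\ref{G0}) gives $h\ge\min_id_i(\sigma)$. By (\ref{Gu}), $h\le\max_i(d_i(\sigma)/u_i)\,f$. Therefore
\begin{equation}\label{C}
e^{t\tilde Q}\one\le Ce^{-\gamma t}f,\qquad C=\frac{\max_{1\le i\le K}\big(d_i(-\gamma)/u_i\big)}{\min_{1\le i\le K}d_i(-\gamma)} .
\end{equation}
By (\ref{rep}), $\|\vp(t)-\vpi\|\le2Ce^{-\gamma t}\sum_x|\xi(x)|f(x)$. The last sum is at most $\sum_xg(x)|p_x(0)-\pi_x|$, where $g$ sums $f$ along the path from the root:
\begin{equation}\label{g}
g(n,i)=\sum_{j=1}^iu_j+u_i\sum_{m=1}^nz_*^m .
\end{equation}
If $\vp(0)$ has an infinite mean, the resulting bound is trivially true.

\paragraph{Exact asymptotics.}
Let $\vp(0)\in l(z)$ for some $z>z_*$. Since $z_*>1$, the tail sums $\xi$ lie in $l(z_1)$ for some $z_1>z_*$. Lemma \ref{main} with $z_0=1$ and (\ref{rep}) give
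$$t^\kappa e^{\gamma t}(\vp(t)-\vpi)=L(\xi)J+O(1/t)\quad\text{in }l_1 .$$
The limit vanishes only if $L(\xi)=0$. For $X(0)=(0,0)$ we have $\xi<0$, so $L(\xi)<0$. For two initial states $(n,i)$ and $(n',i)$ with $n<n'$, the vectors $\xi$ differ by a nonzero nonnegative vector, so $L$ cannot vanish at both. Thus each $i$ has at most one exceptional $n$. This completes the proof of the main result.

\begin{theorem}\label{erg}
Let $\rho<1$, and let $\gamma_*$ and $H$ be given by (\ref{star}) and (\ref{H}). Define $\gamma>0$ and $\kappa$ as follows.
\begin{enumerate}
\item If $H$ has a zero in $(-\gamma_*,0)$, then $-\gamma$ is the largest such zero and $\kappa=0$.
\item If $-\gamma_*$ is the only zero of $H$ in $[-\gamma_*,0)$, then $\gamma=\gamma_*$ and $\kappa=1/2$.
\item If $H$ has no zero in $[-\gamma_*,0)$, then $\gamma=\gamma_*$ and $\kappa=3/2$.
\end{enumerate}
For every $\vp(0)$ and all $t\ge0$, with $C$ and $g$ from (\ref{C}) and (\ref{g}),
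$$\|\vp(t)-\vpi\|\le2Ce^{-\gamma t}\sum_xg(x)\,|p_x(0)-\pi_x| .$$
If $\mathsf E\,z^{N(0)}<\infty$ for some $z>z_*$, then there is $c_{\vp(0)}\ge0$ such that
$$\|\vp(t)-\vpi\|=\big(c_{\vp(0)}+O(1/t)\big)\,t^{-\kappa}e^{-\gamma t},\qquad t\to\infty .$$
The constant $c_{\vp(0)}$ is positive for the empty initial state, and for all deterministic initial states with at most $K+1$ exceptions.
\end{theorem}

\paragraph{Which case occurs.}
First let $\mu_1=\dots=\mu_K=\mu$. The matrix $A(z_*)+\theta(1-1/z_*)I$ has zero row sums except for the last, which is positive. So $\tau=s_*+\theta(1-1/z_*)>0$. The equations $A(z_*)u=s_*u$ and (\ref{b}) give
\begin{align*}
(\lambda+\theta/z_*)(u_{i+1}-u_i)&=\tau u_i+\mu_i(u_i-u_{i-1}),&&0\le i<K,\\
\mu(b_{i-1}-b_i)&=\tau b_i+(\lambda+\theta/z_*)(b_i-b_{i+1}),&&1\le i<K .
\end{align*}
By upward induction $u_i$ increases strictly, so $Jf>0$. By (\ref{bsign}) and downward induction, $b_0>\dots>b_K=0$, so $Jq\le0$ and $Jq\ne0$. Now (\ref{Qf}) and (\ref{inter}) give $\tilde QJf=s_*Jf+Jq$. Thus $Jf$ satisfies (\ref{super}), and $\kappa=3/2$.

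Next fix any station and $\theta$, and let $\lambda$ vary. The load increases continuously and strictly from a value below $1$ to infinity, so $\rho=1$ at a unique $\lambda=\lambda_c$. The point $z_*$ is continuous in $\lambda$ by strict convexity, and hence so is $\Delta(s_*)$. At $\lambda_c$ we have $s_*=0$ and $v(0)A_-\one=\lambda$ by Section 4. The row sums of $\tilde B+R(0)A_-$ are then again $\mu_{i-1}-\mu_i$, so $\Delta(s_*)<0$ at and near $\lambda_c$.

As $\lambda\to0$, the matrix $A(\lambda^{-1/2})$ tends to a triangular matrix with largest diagonal entry $-\min(\theta,\mu_K)$. So $\limsup s_*\le-\min(\theta,\mu_K)$. On the other hand,
$$\Delta(s_*)>\omega(\tilde B)-s_*\ge-\lambda-\mu_1-s_* .$$
If $\mu_1<\min(\theta,\mu_K)$, then $\Delta(s_*)$ is positive for small $\lambda$, and by continuity it vanishes somewhere in $(0,\lambda_c)$. This proves our last statement.

\begin{theorem}\label{regimes}
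Let $\rho<1$.
\begin{enumerate}
\item With one server and any $K$, we have $\gamma=\gamma_*$ and $\kappa=3/2$.
\item For any fixed station and $\theta$, the same holds when $\lambda$ is close enough to $\lambda_c$.
\item Suppose $\mu_1<\min(\theta,\mu_K)$; for the $M/M/c/K$ station this means $c\ge2$ and $\theta>\mu$. Then $\gamma<\gamma_*$ and $\kappa=0$ for all small $\lambda$, and $\kappa=1/2$ for at least one $\lambda\in(0,\lambda_c)$.
\end{enumerate}
\end{theorem}

\begin{remark}\rm
Let $K=1$ and $\mu_1=\mu$, and put $\chi^2=s+\lambda+\theta$ with $\chi>0$. Then $\Lambda(z)\le s$ is equivalent to $\chi^2+\mu-\theta\ge\lambda z+\mu(\lambda+\theta/z)/\chi^2$. Minimizing over $z$ gives
$$\gamma_*=\lambda+\theta-\chi^2,\qquad z_*=\chi^{-1}\sqrt{\mu\theta/\lambda},$$
where $\chi$ is the unique positive root of
$$\chi^2+\mu=\big(\sqrt\theta+\sqrt{\lambda\mu}/\chi\big)^2 .$$
For example, $\lambda=1$, $\theta=2$, $\mu=16$ give $\chi^2=2$. From the empty state, $\|\vp(t)-\vpi\|$ then has exact order $t^{-3/2}e^{-t}$.
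\end{remark}

\begin{remark}\rm
The exponents $\zeta^*$ and $\alpha^*$ in Theorems 1 and 2 of \cite{Z} depend on two free parameters $a,b$. Substitution shows that they equal $\gamma_*$ for $ab=z_*$, with $b=u_1/u_0$ and $b=\mu/\chi^2$ respectively. Theorems \ref{null}--\ref{regimes} show that for $K=1$ no method can give a larger exponent, and that for $\rho\ne1$ the decay carries the additional factor $t^{-3/2}$.
\end{remark}

\end{document}
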